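# Random initial weights rotate languages toward compositionality in deep linear networks

Claude

*Autonomous unpublished manuscript*

**In iterated learning, each network is trained on the outputs of its predecessor. The existing theory for deep linear networks describes a process of pruning: the singular vectors of the language stay fixed while its weak modes are lost. Here we ask what happens to the surviving modes when every learner draws its own small random initial weights. We prove that they move. For a network with one hidden layer and initial weights of scale $\sigma$, the motion takes place over order $\sigma^{-4}$ generations. On this time scale the variance of every mode is conserved, and no singular value of the network's mapping increases. For generic languages with equally strong modes, on the standard space of compositional datasets, we derive the exact limiting dynamics. They are Oja's principal subspace flow, at a rate proportional to the number of spare hidden units times the number of spare output dimensions. The compositionality of each mode follows a logistic curve, and a scrambled language becomes fully compositional with no loss of variance. This requires no sampling of examples, discretization or pressure to communicate. Shallow networks cannot do it.**

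iterated learning | linear neural networks | isospectral flows

A language that is passed down a chain of learners adapts to those learners. In laboratory chains, arbitrary names for structured scenes become regular within a few generations, but they lose their distinctions unless ambiguity is filtered out (1). Compositionality is therefore usually attributed to two opposing pressures, learnability and expressivity (2).

Jarvis et al. (3) gave a solvable account of iterated learning (IL), using the exact dynamics of deep linear networks (4). A learner with a hidden layer acquires the modes of a language in stages, so a limit on training time removes weak modes and maintains strong ones. Only singular values change in this account. As those authors note, any compositional structure in the final language must therefore have been in the first.

That analysis uses two idealizations. The modes of the language are aligned with the principal directions of the inputs, and the initial weights are aligned with the modes. In this work we remove both and ask: *are the maintained modes really maintained?*

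Each child copies a low-rank language almost perfectly, so one might expect the small errors to produce an aimless walk or a slow decay. We find instead that they add up to a deterministic rotation. We first derive this rotation and compare it to earlier models. We then show that it creates compositional structure, and that it requires depth. Complete proofs are in the *SI Appendix*.

> **Significance**
>
> Theories of language evolution must explain where structure comes from, and why simplification does not erase meaning. We show that in a minimal neural model a single mechanism can do both. Neurons that a learner never recruits leave a faint random trace in its output. Over many generations these traces reorganize the language, until similar meanings have similar signals, while leaving its variance intact.

## Iterated Learning Dynamics from Random Initial Weights

Let the columns of $X$ be $P$ linearly independent meanings, and let the columns of $Y_g\in\mathbb R^{m\times P}$ be their signals in generation $g$. As in ref. 3, a deep learner is a product $W^2W^1$ with $h$ hidden units. Its weights start as independent $\mathcal N(0,\sigma^2)$ variables, drawn afresh in each generation. It follows gradient flow on
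$$\frac1{2P}\|Y_g-W^2W^1X\|_F^2$$
for time $T$, and then passes on $Y_{g+1}=W^2W^1X$.

Write $\ell=\log(1/\sigma)$. We assume throughout that
$$h\ge P+m,\qquad \ell^3\le T\le\sigma^{-\beta}\quad\text{for a fixed }\beta<2. \tag{1}$$
A learner thus has time to acquire modes of order one, but not to erase its unused initial weights. We let $\sigma\to0$ with $X$, $Y_0$ and $h$ fixed, and denote the rank of $Y_0$ by $k\ge1$. The notation $\tilde O$ hides powers of $\ell$.

We describe a language through the similarities between meanings and between signals:
$$K=\tfrac1PX^TX,\qquad S_g=\tfrac1PY_g^TY_g .$$
The matrix $S_g$ determines the language up to an orthogonal change of output coordinates. We call its eigenvalues the *mode variances*. They differ from the singular values $\pi_\alpha^g$ of the mapping $Y_gX^\dagger$, where $\dagger$ is the pseudoinverse. The $\pi_\alpha^g$ measure how large the weights must be to produce the language.

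**The Conservation of Variance.** Our first result holds for every language and every input geometry.

**Theorem 1.** *Fix $\bar\tau,\varepsilon>0$. With probability tending to one, for all $g\le g'\le\bar\tau\sigma^{-4}$:*

*(a) the eigenvalues of $S_g$ are within $\tilde O(\sigma)$ of those of $S_0$;*

*(b) $\pi_\alpha^{g'}\le\pi_\alpha^{g}+\varepsilon$ for every $\alpha$.*

**Proof Sketch:** A child recruits $k$ hidden directions. The other $h-k$ leave a pattern of size $\sigma^2$ in the $m-k$ unused output directions. Training makes this pattern uncorrelated with the modes over the set of meanings, but it still overlaps them in weight space. Balance between the two layers then forces a correction of size $\sigma^4$ to the modes. We compute this correction. It preserves their variances, and up to telescoping terms it can only lower the $\pi_\alpha$.

**The Rotation of the Modes.** To find the exact motion, we take the $k$ modes to have equal variance, as the maintained compositional modes of ref. 3 do.

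**Theorem 2.** *Let $S_0=s^2\Pi_0$, where $\Pi_0$ is an orthogonal projector of rank $k$. Suppose that either*

*(i) $k=1$, or*

*(ii) $K$ has two distinct eigenvalues, and the nonzero eigenvalues of $\Pi_0K\Pi_0$ are simple.*

*Let $\Pi(\tau)$ be the orthogonal projector onto $e^{\tau K}\operatorname{ran}\Pi_0$, which solves*
$$\frac{d\Pi}{d\tau}=\Pi K(I-\Pi)+(I-\Pi)K\Pi . \tag{2}$$
*Then for every $\bar\tau>0$, in probability,*
$$\max_{g\le\bar\tau\sigma^{-4}}\big\|S_g-s^2\Pi(\tau_g)\big\|\to0,\qquad \tau_g=\frac{(h-k)(m-k)\,\sigma^4}{s^2}\,g .$$

**Proof Sketch:** The correction in Theorem 1 is quadratic in the leftover patterns of parent and child. We follow the unrecruited units through every stage of training. Modulo the recruited directions, their weights undergo a deterministic isometry, so they remain isotropic. Averaging the correction over them gives Eq. 2.

Eq. 2 is Oja's subspace flow (5, 6), or equivalently Brockett's double bracket flow $\dot\Pi=[\Pi,[\Pi,K]]$ (7). The chain of learners therefore performs principal component analysis on the meanings, although each learner only imitates its parent. The limit is the same for every training time allowed by Eq. 1.

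## Comparison to Prior Models of IL

The closest work is ref. 3. Its solutions assume that the input and input–output correlation matrices share right singular vectors, which means that $S_0$ commutes with $K$. For equal variances, these languages are exactly the equilibria of Eq. 2. This is why the rotation does not appear there.

Bayesian learners that sample from their posterior converge to their prior (8). Our chain behaves differently on the time scale studied: it retains the initial mode variances and changes the directions of the modes. In the kernel theory of self-distillation of Mobahi et al. (9), the top eigenspace also comes to dominate, but only because the other components shrink faster. Here the component in that eigenspace grows. Neural simulations have produced compositional languages by combining IL with a communication game (10). We use no such game.

The idea that fast noise produces a slow drift along a manifold of equilibria goes back to Katzenberger (11), and it explains the implicit bias of label noise (12, 13). In those learning results the parameters drift while the training outputs stay fixed. In ours the training outputs themselves drift.

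Within a single training run, Oja's flow has appeared in the analysis of silent alignment (14). Stagewise learning (15, 16) and global convergence (17) have also been studied for single runs. We prove the versions we need, since we must resolve the result of training to order $\sigma^4$. To our knowledge, the conservation law and the limiting dynamics across generations are new.

## Compositionality in the Space of Datasets

In the datasets of refs. 3 and 18 there are $P=2^n$ meanings. The input consists of a compositional block $X_\Omega\in\{\pm1\}^{n\times P}$, which lists all feature combinations, and $k_x\ge1$ identity blocks scaled by $r$. Hence
$$K=\Pi_\Omega+\delta_2I,\qquad \Pi_\Omega=\tfrac1PX_\Omega^TX_\Omega,\qquad\delta_2=k_xr^2/P .$$
Here $\Pi_\Omega$ is a projector, so $K$ has the two eigenvalues $\delta_1=1+\delta_2$ and $\delta_2$.

**Definition 1:** The *compositionality scores* $\mu_1,\dots,\mu_k$ of a language with $S=s^2\Pi$ are the eigenvalues of $\Pi\,\Pi_\Omega\Pi$ on $\operatorname{ran}\Pi$.

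Each score is the fraction of a mode's variance that is explained by adding up effects of individual features. Condition (ii) of Theorem 2 says that no two scores tie. Moreover,
$$\pi_i^2=s^2\big(\mu_i/\delta_1+(1-\mu_i)/\delta_2\big),$$
so Theorem 1 shows that in the limit no score falls, even when there are ties.

**The Benefit of Random Initial Weights.** On these datasets the flow has a closed form.

**Observation 3.** *Along Eq. 2, for all $k_x$ and $r$,*
$$\mu_i(\tau)=\frac{\mu_i(0)\,e^{2\tau}}{1-\mu_i(0)+\mu_i(0)\,e^{2\tau}} . \tag{3}$$
*If $k=n$ and all initial scores are positive, then $\Pi(\tau)\to\Pi_\Omega$.*

**Proof:** Choose an orthonormal basis $z_i$ of $\operatorname{ran}\Pi_0$ for which $z_i^T\Pi_\Omega z_j$ is diagonal. The vector $e^{\tau K}z_i$ is proportional to $e^\tau\Pi_\Omega z_i+(I-\Pi_\Omega)z_i$. These vectors remain orthogonal, and so do their images under $\Pi_\Omega$. Normalizing them gives Eq. 3. If all $n$ scores tend to one, the two subspaces coincide in the limit. ∎

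A language with $S=s^2\Pi_\Omega$ has the form $Y=sUX_\Omega$, where $U$ has orthonormal columns. Each feature has its own signal direction, and each meaning has its own signal. The squared distance between two signals is proportional to the number of features on which their meanings differ.

If $\operatorname{ran}\Pi_0$ is a uniformly random $n$-dimensional subspace, the expected average score is only $n/2^n$. The scores are almost surely positive and distinct, because the exceptions form a proper algebraic subset of the Grassmannian. When $m>n$, Theorem 2 shows that IL brings such a language within any fixed distance of a perfectly compositional one in $O(\sigma^{-4})$ generations.

For a discrete example, take $n=3$ and name each meaning by its own features, adding one silent output. Scramble the language by exchanging the names of $000\leftrightarrow100$, $011\leftrightarrow101$ and $110\leftrightarrow111$. The nonzero block of $Y_0X_\Omega^T/P$ is
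$$\tfrac12\begin{pmatrix}0&1&0\\1&1&0\\0&0&1\end{pmatrix}.$$
The scores are its squared singular values, $(3\pm\sqrt5)/8$ and $1/4$. IL raises the compositional share of the variance from one third to one, and conserves the total.

**The Requirement of Depth.** A shallow chain can only attenuate what it inherits.

**Proposition 4.** *For shallow learners with independent $\mathcal N(0,\sigma^2)$ initial weights, and for all $T$ and $g$,*
$$\mathbb E\operatorname{tr}(S_g\Pi_\Omega)\le\operatorname{tr}(S_0\Pi_\Omega)+mn\delta_1\sigma^2 .$$

**Proof:** Let $A_g=Y_g(X^TX)^{-1/2}$. Solving the linear gradient flow gives
$$A_{g+1}=A_g(I-e^{-TK})+E_ge^{-TK},$$
where $E_g$ has independent $\mathcal N(0,\sigma^2)$ entries. In an eigendirection of $K$ with eigenvalue $\delta$, put $\epsilon=e^{-T\delta}$. The mean of each entry shrinks, and its variance is at most $\sigma^2\epsilon^2\sum_{j\ge0}(1-\epsilon)^{2j}\le\sigma^2$. Finally, $\operatorname{tr}(S_g\Pi_\Omega)=\delta_1\|A_g\Pi_\Omega\|_F^2$. ∎

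## Discussion

Depth gives IL two ways to change a language. The first, found in ref. 3, removes weak modes. The second rotates the remaining modes toward the structure of the meanings, and supplies its own protection against collapse. It needs spare capacity: when $m=k$, the rate in Theorem 2 is zero. Its logistic time course resembles the S-curves of historical language change (19), although we make no empirical claim.

Our results have several limits. They concern one hidden layer and real-valued signals, so the final code is additive and need not consist of discrete morphemes. They are asymptotic in $\sigma$, with constants that depend on the dataset, and they do not describe times beyond order $\sigma^{-4}$. Outside the hypotheses of Theorem 2, including unequal variances and tied scores, we prove only Theorem 1. Finally, the learners still use their noncompositional inputs, so the limitation on input systematicity in ref. 3 remains.

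## Materials and Methods

All results are analytical. Lemma 1 computes the outcome of one generation to order $\sigma^4$ and yields Theorem 1. Lemma 3 finds the first two moments of the leftover pattern and yields Theorem 2.

Besides textbook facts, we use one published estimate. A $d\times d$ standard Gaussian matrix has smallest singular value at most $u$ with probability at most $2.35\sqrt d\,u$ (20). Adding columns cannot decrease that singular value.

## SI Appendix

### A. Notation

We write $\|\cdot\|$ for the Frobenius norm and $\|M\|_K=\|MK^{1/2}\|$. Constants $c,C>0$ are independent of $\sigma$ and uniform over the targets considered, and $\sigma$ is sufficiently small.

For one generation with target $Y$, set
$$A=Y(X^TX)^{-1/2},\qquad H=W^1X(X^TX)^{-1/2},\qquad B=W^2,$$
$$W=BH,\qquad R=A-W,\qquad G=RK .$$
The loss is $L=\frac12\|R\|_K^2$, the next target is $W(T)$, and $S=K^{1/2}A^TAK^{1/2}$. Gradient flow reads
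$$\dot Q=-\nabla L=\mathcal GQ,\qquad Q=\begin{pmatrix}H^T\\B\end{pmatrix},\qquad\mathcal G=\begin{pmatrix}0&G^T\\G&0\end{pmatrix}.$$
The entries of $Q(0)$ are independent $\mathcal N(0,\sigma^2)$ variables.

Differentiation gives two conservation laws. The matrix $\Delta=HH^T-B^TB$ is constant. Also, with $\mathcal I=\operatorname{diag}(I_P,-I_m)$, the form $p^T\mathcal Iq$ is constant for any two solutions of $\dot q=\mathcal Gq$.

Rotating the outputs does not change the law of $Q(0)$. We may therefore put $A$ in *standard position*, meaning that $AKA^T$ is block diagonal with its top $k$ eigenvalues in the first block. Subscripts 1 and 2 on $A,B,W,R,G$ denote the first $k$ and the last $m-k$ rows. Thus $A_2KA_1^T=0$. Put
$$\Gamma=A_1KA_1^T,\qquad \Xi=A_1A_1^T,\qquad N=I-A_1^\dagger A_1,\qquad N_K=I-KA_1^T\Gamma^{-1}A_1 .$$
Since $A_1N_K=0$, we have $NN_K=N_K$.

A target is *admissible* if the spectrum of $\Gamma$ lies in a fixed compact subset of $(0,\infty)$ and $\|A_2\|\le\sigma^2\ell^3$. An initialization is *good* if $\|Q(0)\|\le\sigma\ell$ and $s_{\min}(Q(0))\ge\sigma^7$. Since $h\ge P+m$, this fails with probability $O(\sigma^6)$.

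### B. One Generation

**Lemma 1.** *For an admissible target and a good initialization, $R=\tilde O(\sigma^2)$ on $[\ell^3,T]$. At time $T$, we have $B_1B_2^T=\tilde O(\sigma^2)$, the matrix $J=W_2N$ satisfies $\|J\|\le C\sigma^2\ell^2$, and*
$$W_2=JN_K+\tilde O(\sigma^4), \tag{4}$$
$$W_1=A_1-\Xi^{-1}A_1W_2^T(W_2-A_2)+\tilde O(\sigma^5). \tag{5}$$

**Proof.** *Step 1: a priori bounds.* The loss decreases, so $W$ is bounded. The identity $(BB^T)^2=WW^T-B\Delta B^T$ then bounds $B$, and hence $H$. Next,
$$\tfrac d{dt}\|B_2\|^2=2\langle W_2,A_2-W_2\rangle_K\le\|A_2\|_K^2,$$
so $\|B_2\|\le C\sigma\ell$ up to time $T$. Write
$$H=B_1^\dagger W_1+H_0,\qquad H_0=(I-B_1^\dagger B_1)H .$$
The matrix $H_0H_0^T$ is a compression of $\Delta+B_2^TB_2$, so $\|H_0\|\le C\sigma\ell$.

*Step 2: leaving the saddles.* The fundamental matrix $\Phi(t)=Q(t)Q(0)^\dagger$ has norm at most $C\sigma^{-7}$, and so does $\Phi^{-1}=\mathcal I\Phi^T\mathcal I$. Hence no solution of $\dot q=\mathcal Gq$ grows by more than a factor $C\sigma^{-14}$ between any two times.

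Fix a small $\rho>0$ and suppose that $\|G(t)\|_{op}\ge\rho$. Start $q$ at time $t$ from a top eigenvector of $\mathcal G(t)$. Its Rayleigh quotient $\phi=q^T\mathcal Gq/|q|^2$ satisfies
$$\tfrac d{dt}\log|q|=\phi,\qquad \dot\phi\ge-\|\dot{\mathcal G}\| .$$
Within time $w=30\ell/\rho$ the quotient must fall below $\rho/2$, since otherwise $q$ grows by $\sigma^{-15}$. Therefore
$$\rho/2\le\int_t^{t+w}\|\dot{\mathcal G}\|\le C\int_t^{t+w}\|\dot Q\|\le C\sqrt{w\,\big(L(t)-L(t+w)\big)} .$$
Each such interval lowers the loss by at least $c/\ell$. Thus $\|R\|\le C\rho$ from some time $O(\ell^2)$ onward. For small $\rho$, the singular values of $W_1$, and hence those of $\Lambda=B_1B_1^T$, are then bounded below.

*Step 3: relaxation.* In this step, "soon" means from a further time $O(\ell)$ until $T$.

From $B^TG=B_1^TG_1+B_2^TG_2$ we obtain $\|R_1\|\le C\|\nabla L\|+C\sigma\ell\|R_2\|$. By Step 1,
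$$R_2=-B_2B_1^\dagger W_1+O(\sigma^2\ell^3).$$
Multiply this by $KW_1^T$ and use $G_2W_1^T=G_2H^TB_1^T=O(\|\nabla L\|)$. This bounds $B_2B_1^\dagger$, and hence $R_2$, by $C\|\nabla L\|+C\sigma^2\ell^3$. Consequently $\dot L\le-cL+C\sigma^4\ell^6$, and soon $R$ and $W_2$ are $\tilde O(\sigma^2)$.

Let $\Theta=B_1B_2^T$, $\Lambda_0=\Xi^{1/2}$ and $M=A_1^T\Lambda_0^{-1}A_1$. The two blocks of $W_1W^T=B_1(B^TB+\Delta)B^T$ give
$$\Lambda=\Lambda_0+\tilde O(\sigma^2),\qquad\Theta=\Lambda_0^{-1}A_1W_2^T+\tilde O(\sigma^3).$$
In particular $\Theta=\tilde O(\sigma^2)$. Also $H^TH=W_1^T\Lambda^{-1}W_1+H_0^TH_0=M+\tilde O(\sigma^2)$. The exact equations for the mapping are
$$\dot W_1=\Lambda G_1+G_1H^TH+\Theta G_2,\qquad\dot W_2=\Theta^TG_1+B_2B_2^TG_2+G_2H^TH .$$

Pairing the first equation with $G_1$ gives $\frac d{dt}\|R_1\|_K^2\le-c\|R_1\|^2+\tilde O(\sigma^4)\|R_1\|$. So soon $R_1=\tilde O(\sigma^4)$.

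Put $f=G_2A_1^T=-W_2KA_1^T$. The second equation now gives
$$\dot W_2=f\Lambda_0^{-1}A_1+\tilde O(\sigma^4),\qquad\dot f=-f\Lambda_0^{-1}\Gamma+\tilde O(\sigma^4).$$
The Lyapunov function $\operatorname{tr}(f\Gamma^{-1}f^T)$ shows that soon $f$ and $\dot W_2$ are $\tilde O(\sigma^4)$.

Finally, let $R^\circ=-\Xi^{-1}A_1W_2^TR_2$. The preceding bounds give
$$\dot R^\circ=\tilde O(\sigma^6),\qquad R^\circ KM=\tilde O(\sigma^6),\qquad\Theta G_2=-\Lambda_0R^\circ K+\tilde O(\sigma^5).$$
Thus $E=R_1-R^\circ$ obeys $\dot E=-\Lambda_0EK-EKM+\tilde O(\sigma^5)$. Pairing with $EK$ shows that soon $E=\tilde O(\sigma^5)$, which is Eq. 5. The total time used is $O(\ell^2)<\ell^3$.

For Eq. 4, write $W_2=J+UA_1$. The bound on $f$ gives
$$U=-JKA_1^T\Gamma^{-1}+\tilde O(\sigma^4). \tag{6}$$
Lastly, $J=B_2H_0N-B_2B_1^\dagger R_1N$ has norm at most $C\sigma^2\ell^2$. ∎

### C. Proof of Theorem 1

With probability $1-O(\sigma^2)$, all of the first $\bar\tau\sigma^{-4}$ initializations are good. Suppose that the current target is admissible. By Lemma 1 and $N_KKA_1^T=0$, the first block of $WKW^T$ is $\Gamma+\tilde O(\sigma^5)$, and its other blocks are $\tilde O(\sigma^4)$. A rotation with off-diagonal blocks $\tilde O(\sigma^4)$ and diagonal blocks $I+\tilde O(\sigma^8)$ restores standard position.

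Marking the next generation by a prime, we obtain $A_2'=W_2+\tilde O(\sigma^4)$ and
$$A_1'=A_1-\Xi^{-1}A_1A_2'^T(A_2'-A_2)+\tilde O(\sigma^5),\qquad\Gamma'=\Gamma+\tilde O(\sigma^5). \tag{7}$$
In particular, $\|A_2'\|\le C\sigma^2\ell^2\le\sigma^2\ell^3$. By induction all targets are admissible, and $\Gamma$ changes by $\tilde O(\sigma)$ in total. This proves (a).

For (b), let $\chi$ be a smooth function with derivative $\psi\ge0$. Put $V=A_2A_1^T$ and $M_\chi=\psi(\Xi)\Xi^{-1}\succeq0$. By Eq. 7,
$$\begin{aligned}\operatorname{tr}\chi(\Xi')-\operatorname{tr}\chi(\Xi)&=-2\operatorname{tr}\big((V'-V)M_\chi V'^T\big)+\tilde O(\sigma^5)\\&\le\operatorname{tr}(VM_\chi V^T)-\operatorname{tr}(V'M_\chi V'^T)+\tilde O(\sigma^5).\end{aligned}$$
Since $V=\tilde O(\sigma^2)$ and $M_\chi'-M_\chi=\tilde O(\sigma^4)$, the right side telescopes. Thus $\operatorname{tr}\chi(\Xi)$ rises by at most $\tilde O(\sigma)$ between any two generations in the range.

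Suppose that an ordered eigenvalue of $\Xi$ rose by a fixed $\varepsilon'>0$. The interval it crossed contains a subinterval of length $\varepsilon'/(2k+1)$ whose interior avoids both spectra. Take for $\chi$ a smooth step from 0 to 1 across this subinterval. Then $\operatorname{tr}\chi(\Xi)$ rises by at least 1. Our estimates are uniform over translates of the step, so this is a contradiction. Since $A_2=\tilde O(\sigma^2)$, (b) follows. ∎

### D. The Unrecruited Units

We use the following form of Levinson's perturbation argument (21).

**Lemma 2.** *On an interval, let $\dot p=\mathcal Ap$ have fundamental matrix $F(t)D(t)$, with $F^{\pm1}$ bounded and $D$ positive and diagonal. Suppose that each diagonal entry of $e^{-\nu t}D(t)$ is monotone, or is nondecreasing and then nonincreasing. If $\int\|\mathcal B\|$ is sufficiently small, then for each solution $p$ there is a solution of $\dot q=(\mathcal A+\mathcal B)q$ with*
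$$\sup_t e^{-\nu t}|q-p|\le C\int e^{-\nu t}|\mathcal Bp|\,dt .$$

**Proof.** Let the $j$th entry peak at $b_j$, which may be a finite or infinite endpoint. Define $\mathcal Tf$ by
$$(F^{-1}\mathcal Tf)_j(t)=\int_{b_j}^t\frac{D_j(t)}{D_j(t')}\,(F^{-1}f)_j(t')\,dt' .$$
Then $\mathcal Tf$ solves $\dot y=\mathcal Ay+f$, and $\sup e^{-\nu t}|\mathcal Tf|\le C\int e^{-\nu t}|f|$. The map $y\mapsto\mathcal T\mathcal B(p+y)$ is a contraction in the weighted supremum norm. Its fixed point is $q-p$. ∎

**Lemma 3.** *Let an admissible $A$ be within $\tilde O(\sigma)$ of $A_*=\sum_{i\le k}u_ia_i^T$, where $u_i$ are the first $k$ output coordinate vectors. Suppose that $a_i^TKa_i=s^2$, and that $a_i^TK^pa_j=0$ for all $i\ne j$ and integers $p\ge0$. Suppose also that the numbers $\lambda_i=|Ka_i|$ decrease in $i$, with gaps bounded below. Set $J=0$ when the initialization is not good. Then, uniformly,*
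$$\mathbb EJ=o(\sigma^2\ell^{-3}),\qquad\mathbb EJ^TJ=(h-k)(m-k)\sigma^4N+o(\sigma^4).$$

**Proof.** Call a quantity *negligible* if it is $O(\sigma^c)$ for some constant $c>0$.

*Step 1: one mode.* The spaces $\mathcal E_i=\operatorname{span}\{K^pa_i\}\oplus\mathbb Ru_i$ are mutually orthogonal. A single hidden unit $(x,yu_i)\in\mathcal E_i$, trained on $u_ia_i^T$, obeys
$$\dot x=yK(a_i-yx),\qquad\dot y=x^TK(a_i-yx).$$
At the origin the only positive eigenvalue is $\lambda_i$, with eigenvector $e_i=(Ka_i/\lambda_i,u_i)/\sqrt2$. The nonlinearity is cubic, so the unstable manifold carries a solution
$$\gamma_i(t)=e^{\lambda_it}e_i+O(e^{3\lambda_it})\qquad(t\to-\infty).$$
Along it, $|x|=y$. After a fixed time its loss lies a fixed amount below the loss at the origin, so $y$ stays bounded below. Since $|\nabla L|\ge y|K(a_i-yx)|$, the solution converges exponentially to
$$\gamma_i(\infty)=\big(|a_i|^{-1/2}a_i,\ |a_i|^{1/2}u_i\big).$$

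Let $\mathcal G_i(t)$ be the matrix $\mathcal G$ along this solution. It vanishes on $\mathcal E_i^\perp$ and decays exponentially as $t\to\infty$. As $t\to-\infty$ it equals $\mathcal G_i^-+O(e^{2\lambda_it})$. The matrix $\mathcal G_i^-$ has eigenvalue $\lambda_i$ on $e_i$, eigenvalue $-\lambda_i$ on $\mathcal Ie_i$, and is zero on their orthogonal complement.

Apply Lemma 2 in $\mathcal E_i$, on a left half-line, to each eigensolution $e^{\kappa t}e$ of $\mathcal G_i^-$, with $\nu=\kappa+\lambda_i$. For $e=e_i$, use $\gamma_i$ itself. This gives a fundamental matrix
$$F_i(t)\exp\big(\min(t,0)\,\mathcal G_i^-\big)$$
for $\mathcal G_i$. Here $F_i^{\pm1}$ is bounded, $F_i=I+O(e^{\lambda_it})$ at $-\infty$, and $F_i$ converges exponentially at $+\infty$. We take $F_i=I$ on $\mathcal E_i^\perp$.

*Step 2: a reference solution.* Rotations of the hidden layer commute with the flow. Applying Gram–Schmidt to the vectors $Q(0)^Te_i$, we may assume that the columns $q_l$ of $Q$ satisfy
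$$e_i^Tq_l(0)=0\quad(i<l),\qquad e_i^Tq_i(0)=e^{-\lambda_it_i}>0,$$
which defines the times $t_i$. The projections of the columns onto $\{e_1,\dots,e_k\}^\perp$ are still independent isotropic Gaussians.

Until the last paragraph of the proof, assume that the initialization is good and that $s_{\min}(Q(0))\ge\sigma\ell^{-6}$. This event has probability $1-O(\ell^{-6})$, and on it $t_i=\ell/\lambda_i+O(\log\ell)$. The matrix
$$Q_*(t)=\big(\gamma_1(t-t_1),\dots,\gamma_k(t-t_k),0,\dots,0\big)$$
is an exact solution for the target $A_*$. Its generator $\mathcal G_*=\sum_i\mathcal G_i(t-t_i)$ has fundamental matrix $FD$, where
$$F(t)=\prod_iF_i(t-t_i),\qquad D(t)=\exp\sum_i\min(t,t_i)\,\mathcal G_i^-,\qquad F(0)=I+\tilde O(\sigma).$$
In a fixed orthonormal basis, $D$ meets the hypothesis of Lemma 2 for every $\nu\ge0$.

Put $\nu_l=\lambda_l$ for $l\le k$ and $\nu_l=0$ otherwise. Then $p_l=FDq_l(0)$ is $\tilde O(\sigma e^{\nu_lt})$.

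Suppose that $\int_0^{t^*}\|\mathcal G-\mathcal G_*\|\le\eta$, where $\eta\ge\sigma$ is negligible. We claim that there is a constant orthogonal matrix $\mathcal R=I+\tilde O(\eta)$ such that the columns of $Q\mathcal R$ satisfy
$$\hat q_l=p_l+\tilde O(\eta\sigma e^{\nu_lt})\qquad\text{on }[0,t^*]. \tag{8}$$
Indeed, Lemma 2 gives a solution $\tilde Q$ of $\dot{\tilde Q}=\mathcal G\tilde Q$ whose columns satisfy this estimate. By linearity,
$$\tilde Q=Q(I+E),\qquad E=Q(0)^\dagger\big(\tilde Q(0)-Q(0)\big)=\tilde O(\eta).$$
Factor $I+E=\mathcal R\mathcal L$, with $\mathcal L=I+\tilde O(\eta)$ lower triangular. Column $l$ of $Q\mathcal R=\tilde Q\mathcal L^{-1}$ involves only columns $l'\ge l$ of $\tilde Q$. These have $\nu_{l'}\le\nu_l$, which proves Eq. 8.

*Step 3: the learner follows the reference.* We construct times $r_0=0<r_1<\dots<r_k=O(\ell)$ such that $Q-Q_*$ is negligible on $[0,r_j]$. They will satisfy $t_j+c\ell\le r_j\le t_{j+1}-c\ell$ whenever these bounds are defined. The case $j=0$ is immediate.

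Given $r_j$, let $i=j+1$ and $\theta=\sigma^\epsilon$, and set
$$t^-=t_i-\frac{\log(1/\theta)}{\lambda_i},\qquad r_i=t_i+\frac{\log(1/\theta)}{2\lambda_i}.$$
Choose the constant $\epsilon>0$ so small that $t^->r_j$, that $r_i$ satisfies its bounds, and that the following negligible quantities are $O(\theta^4)$:

- $A-A_*$, and $Q-Q_*$ on $[0,r_j]$;
- $\gamma_l(t-t_l)-\gamma_l(\infty)$ for $l\le j$ and $t\ge r_j$;
- $\sigma e^{\lambda_ir_j}$ and $\sigma e^{\nu_{i+1}t_i}$.

We first cross the plateau. Let $t^*\le t^-$ be maximal such that $\|W-W_*\|\le\theta^{3/2}$ on $[0,t^*]$. Then Eq. 8 holds with $\eta=\tilde O(\theta^{3/2})$. The columns $l\ge i$ of $Q\mathcal R$ therefore contribute $\tilde O(\theta^2)$ to $W$ up to time $t^*$, and $\tilde O(\theta^4)$ at time $r_j$.

The first $j$ columns thus follow gradient flow on the loss $L_j$ of a width-$j$ network with target $A_*$, with a forcing term $\tilde O(\theta^2)$. Hence
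$$\dot L_j\le-\tfrac12\|\nabla L_j\|^2+\tilde O(\theta^4).$$
At time $r_j$ their mapping is within $\tilde O(\theta^4)$ of $\sum_{l\le j}u_la_l^T$. By the Eckart–Young theorem this matrix minimizes $L_j$, because the $a_l$ are $K$-orthogonal with equal $K$-norms. So $\int_{r_j}^{t^*}\|\nabla L_j\|^2=\tilde O(\theta^4)$. By Cauchy–Schwarz, these columns move by $\tilde O(\theta^2)$.

It follows that $W-W_*=\tilde O(\theta^2)$ on $[0,t^*]$, and so $t^*=t^-$. Repeat the argument with the improved value $\eta=\tilde O(\theta^2)$. Since $p_i=\gamma_i(t-t_i)+\tilde O(\sigma e^{\nu_{i+1}t})$, we obtain $Q-Q_*=\tilde O(\theta^2)$ on $[0,t^-]$.

We next cross the transition. The Hessian of the loss is bounded below by $-\|G\|_{op}I$. Therefore $\zeta=\|Q-Q_*\|$ satisfies
$$\dot\zeta\le\big(\|\mathcal G_*\|_{op}+C\zeta\big)\zeta+O(\theta^4).$$
For $t\ge t^-$, the block structure and Step 1 give
$$\|\mathcal G_*\|_{op}\le\lambda_i+C\sum_le^{-c|t-t_l|}.$$
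While $\int\zeta\le1$, Grönwall's inequality bounds the amplification on $[t^-,r_i]$ by $C\theta^{-3/2}$. Thus $\zeta=\tilde O(\theta^{1/2})$ throughout this interval, which completes the induction.

After $r_k$ the residual stays negligible, because the loss decreases. After time $\ell^3$ it is $\tilde O(\sigma^2)$, by Lemma 1. As $T\le\sigma^{-\beta}$, the integral $\int_{r_k}^T\|\mathcal G\|$ is negligible, and so is $\int_{r_k}^T\|\mathcal G_*\|$. Hence $Q(T)-Q_*(T)$ is negligible, and Eq. 8 holds on $[0,T]$ with negligible $\eta$.

*Step 4: the leftover pattern.* For $l>k$, write $q_l(0)$ as $(\xi_l,b_l)$ plus a combination of the vectors $\mathcal Ie_i$. Here $\xi_l\in\{Ka_1,\dots,Ka_k\}^\perp$, and $b_l$ lies in the last $m-k$ output coordinates. All these vectors are independent isotropic Gaussians, with variance $\sigma^2$ per coordinate. The matrix $D(T)$ fixes $(\xi_l,b_l)$ and shrinks each $\mathcal Ie_i$ by a factor $\tilde O(\sigma)$.

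The matrix $F(T)$ is negligibly close to the deterministic matrix $F_\infty=\prod_iF_i(\infty)$, which fixes $(0,b_l)$. For $\xi\perp Ka_1,\dots,Ka_k$, the output part of $F_\infty(\xi,0)$ lies in the span of the $u_i$. We can therefore write uniquely
$$F_\infty(\xi,0)=(\Psi\xi,0)+\sum_ic_i(\xi)\,\gamma_i(\infty).$$
Evaluate the conserved form $p^T\mathcal Iq$ at $t=\pm\infty$ in each block. This shows that the left side is $\mathcal I$-orthogonal to every $\gamma_i(\infty)$, and that its $\mathcal I$-square is $|\xi|^2$. The form vanishes on the span of the $\gamma_i(\infty)$. Thus $\Psi\xi\perp a_i$ and $|\Psi\xi|=|\xi|$. Counting dimensions, $\Psi$ is a deterministic isometry onto $\{a_1,\dots,a_k\}^\perp$. The projector onto that space is $N+\tilde O(\sigma)$.

In $Q(T)\mathcal R$, the first $k$ columns of $B_1$ form a matrix with bounded inverse, and all later columns of $B$ are $\tilde O(\sigma)$. Since $B_1B_2^T=\tilde O(\sigma^2)$, the first $k$ columns of $B_2$ are $\tilde O(\sigma^2)$. The first $k$ rows of $HN$ are negligible. Applying Eq. 8 to the other columns gives
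$$J=B_2HN=\sum_{l>k}b_l(\Psi\xi_l)^T+O(\sigma^{2+c}).$$

Over all initializations, the sum $J_0$ on the right has mean zero, and
$$\mathbb EJ_0^TJ_0=(h-k)(m-k)\sigma^4\big(N+\tilde O(\sigma)\big).$$
Always $\|J\|\le C\sigma^2\ell^2$ and $\|J_0\|\le\|Q(0)\|^2$. The excluded event, of probability $O(\ell^{-6})$, therefore contributes $O(\sigma^2\ell^{-4})$ to the first moments and $O(\sigma^4\ell^{-2})$ to the second. ∎

### E. Proof of Theorem 2

Let $Z_g=A_1K^{1/2}/s$ in generation $g$, using the coordinates of Section C. Until the first initialization that is not good,
$$Z_gZ_g^T=I+\tilde O(\sigma),\qquad S_g=s^2Z_g^TZ_g+\tilde O(\sigma^4).$$
Let $Z(\tau)$ solve
$$\frac{dZ}{d\tau}=ZK(I-Z^TZ),\qquad Z(0)=Z_0 .$$
Its rows stay orthonormal, and $Z^TZ$ solves Eq. 2. Direct differentiation shows that the projector onto $e^{\tau K}\operatorname{ran}\Pi_0$ solves the same equation, so the two agree. Stop the chain at the first initialization that is not good, or when $\|Z_g-Z(\tau_g)\|$ first exceeds a small constant.

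We check that Lemma 3 applies before stopping. Take the $a_i^T$ to be the rows of $s\Gamma^{-1/2}A_1$, after rotating the first $k$ outputs so that $a_i^TK^2a_j$ is diagonal. This rotation changes neither $J$ nor $N$. The matrix $(a_i^TKa_j)$ equals $s^2I$, and $A-A_*=\tilde O(\sigma)$. For $k=1$ nothing more is needed.

In case (ii), every power of $K$ is a linear combination of $K$ and $K^2$, which gives the required orthogonality. The numbers $\lambda_i^2/s^2$ are the eigenvalues of $K$ compressed to the row space of $Z_g$. Along $Z(\tau)$ they equal $\delta_2+(\delta_1-\delta_2)\mu_i$, where $\delta_1>\delta_2$ are the eigenvalues of $K$. The calculation in Observation 3 gives Eq. 3 for these $\mu_i$, with $\tau$ multiplied by $\delta_1-\delta_2$. That formula is strictly increasing in $\mu_i(0)$. The gaps are therefore bounded below on bounded time intervals, and also in a small neighborhood of the path.

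Since $A_1J^T=0$, we have $\Xi^{-1}A_1W_2^T=U^T$. Eqs. 4, 6 and 7 now give
$$A_1'-A_1=\Gamma^{-1}A_1KJ^T(JN_K-A_2)+\tilde O(\sigma^5).$$
Take the expectation given the past. Using Lemma 3, $\|A_2\|\le\sigma^2\ell^3$ and $NN_K=N_K$, we obtain
$$\mathbb E[Z_{g+1}-Z_g\mid\text{past}]=\frac{(h-k)(m-k)\sigma^4}{s^2}\,Z_gK(I-Z_g^TZ_g)+o(\sigma^4).$$
Here the increment is set to zero if the initialization is not good.

Each increment is $\tilde O(\sigma^4)$. Over $\bar\tau\sigma^{-4}$ generations, the martingale part thus has variance $\tilde O(\sigma^4)$, and it tends to zero uniformly by Doob's inequality. The discrete Grönwall inequality gives $\max_g\|Z_g-Z(\tau_g)\|\to0$ in probability, up to and including the stopping time. The probability of stopping therefore tends to zero, and the theorem follows. ∎
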